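# Majority Data in DP-SGD: How Far It Can Repair Fairness and Robustness in Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private stochastic gradient descent (DP-SGD) hurts small groups and weakens adversarial robustness. Xu and Chen (2026) study both effects in two-layer ReLU convolutional networks through a group's feature-to-noise ratio. At a fixed privacy level, the privacy term of their upper bound for a minority group is unchanged when majority data is added, while that of their lower bound vanishes. We determine how much majority data can help in their model: 1) with their softmax loss, the minority needs polynomially many examples in the dimension even when the majority is huge; 2) for every loss and width, the saving from majority data obeys explicit limits; and 3) a per-class sigmoid loss attains these limits at any sufficiently large fixed width. In particular, under $\mu$-Gaussian privacy, $\tilde O(d/\mu)$ majority examples allow a group of only $O(1/\mu)$ examples to be learned accurately and robustly.

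## 1 Introduction

DP-SGD clips per-example gradients and adds Gaussian noise (Abadi et al., 2016). Two of its documented costs are *1) disparate impact* (Bagdasaryan et al., 2019) and *2) reduced adversarial robustness* (Tursynbek et al., 2020).

Xu and Chen (2026) analyze these costs on inputs made of a feature of norm $\rho$ and a $d$-dimensional Gaussian background. Suppose a group supplies $k$ of the $n$ training examples. Calibrate the noise to privacy level $\mu$, for width $m$, clipping threshold $C$ and $T$ steps. The privacy terms in their upper and lower bounds on the group's test loss (their Theorems 3.4 and 3.5) then have orders

$$
\frac{m\sqrt{Td}}{\rho\,k\mu}\qquad\text{and}\qquad\frac{C^2Td}{\rho^2\,nk\mu^2}.
$$

The first does not involve $n$, and the second tends to zero with $n$. This gap raises the following question:

*With privacy fixed, how many minority examples can majority data replace?*

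We give the answer in terms of $\chi=n\mu/d$ and $\kappa=(1+\zeta)\sqrt d/\rho$, where $\zeta\ge0$ is the radius of an $\ell_2$ adversary.

| Training loss | Step sizes | Value of $k\mu$ needed to learn the minority |
|---|---|---|
| Softmax | nonincreasing | $\Omega(\kappa)$ |
| Best possible | constant | $\Theta(\max\{1,\ \kappa/(1+\chi)\})$ |
| Best possible | any schedule | $\Theta(\max\{1,\ \kappa e^{-\Theta(\chi^2)}\})$ |

**A barrier for softmax.** Under the conditions of Theorem 3.3, the requirement $k\mu\gtrsim\sqrt d/\rho$ in the upper bound of Xu and Chen cannot be removed for their training loss. Robustness multiplies it by $1+\zeta$.

**Matching bounds for the best loss.** Majority gradients can erase privacy noise, but only at a bounded speed. Replacing softmax by one sigmoid per class reaches that speed. The network, the Gaussian initialization and the clipping rule are unchanged, and group membership is never used.

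### 1.1 Related work

**Feature learning under privacy.** The closest work is Xu and Chen (2026). We adopt their model, but use neither their theorems nor their assumption that the loss stays bounded away from zero. Ding et al. (2025) and Shi et al. (2025) analyze noisy gradient descent without clipping on a single feature. Zhang et al. (2026) give upper bounds for long-tailed data with clipping. All of these use softmax or its binary equivalent, and none determines the trade-off between $n$ and $k$.

**Side effects and remedies.** Sanyal et al. (2022) prove a fairness lower bound for long-tailed distributions. Ghazi et al. (2021) prove one for robust private learning of halfspaces on worst-case distributions. Cairney-Leeming et al. (2026) adapt sampling and clipping to groups. Shamsabadi and Papernot (2023) show empirically that the loss matters for DP-SGD.

**Techniques.** The split into feature and background coordinates follows Cao et al. (2022), and the comparison of a patch with its negative follows Kou et al. (2023). Yu et al. (2020) use contraction of earlier privacy noise in convex problems. The softmax barrier is related to gradient starvation (Pezeshki et al., 2021). We also use the principle that privacy implies generalization (Dwork et al., 2015), and geometric step decay as in Goffin (1977).

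### 1.2 Notation

Norms are Euclidean or Frobenius unless marked otherwise, and $\hat p=p/\|p\|$. We write $\Phi$ for the standard normal distribution function and $\sigma(z)=z_+=\max\{z,0\}$, with $\sigma'(0)=1$.

## 2 Model

**Data distribution.** There are four orthogonal features $u_{y,j}\in\mathbb R^{d+4}$ of norm $\rho$, indexed by a label $y\in\{\pm1\}$ and $j\in\{\mathrm{maj},\mathrm{min}\}$. Their orthogonal complement $\mathcal B\cong\mathbb R^d$ is the background space. An example of group $(y,j)$ has label $y$ and two patches in either order, $u_{y,j}$ and $\xi\sim N(0,I_{\mathcal B})$.

This is the distribution of Xu and Chen with equal feature norms, rescaled so that $\sigma_p=1$. The training set has $k$ independent examples from each minority group and $n/2-k$ from each majority group, where $1\le k\le n/4$. Example $i$ has feature $u_i$, background $\xi_i$ and label $y_i$.

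**Learner model.** Each class has $m$ neurons, and

$$
H_y(z)=\frac1m\sum_{r=1}^m\sigma(\langle w_{y,r},z\rangle),\qquad F_y(x)=H_y(x^{(1)})+H_y(x^{(2)}),\qquad f=F_{+}-F_{-}.
$$

**Training objective.** A loss is any function $\ell(F_+,F_-,y)$ that is differentiable in the two outputs. We single out

$$
\ell_{\rm soft}=\log(1+e^{-yf}),\qquad \ell_{\rm sig}=\log(1+e^{-F_y})+\log(1+e^{F_{-y}}).
$$

**Differential privacy and training algorithm.** The entries of $W^0$ are independent $N(0,\sigma_0^2)$. We use full batches and deterministic step sizes $\eta_t>0$:

$$
W^{t+1}=W^t-\frac{\eta_t}{n}\sum_{i=1}^n\frac{C\,\nabla\ell_i(W^t)}{\max\{C,\|\nabla\ell_i(W^t)\|\}}+\eta_t\sigma_nZ^t,\qquad 0\le t<T,
$$

where the $Z^t$ are independent standard Gaussians. The total injected variance per coordinate is $\nu^2=\sigma_n^2\sum_t\eta_t^2$.

A run is **$\mu$-calibrated** if $2C\sqrt T/(n\sigma_n)\le\mu$. Its trajectory is then $\mu$-Gaussian differentially private (Dong et al., 2022). That is, if an event has probability $q$ on one dataset, it has probability at most $\Phi(\Phi^{-1}(q)+\mu)$ after one example is replaced.

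## 3 Test loss analysis

### 3.1 Preliminary

Whatever the training loss, we evaluate $W^T$ by the adversarial softmax loss

$$
\mathcal L^\zeta_{y,j}=\mathbb E_{x\sim(y,j)}\max_{\|\Delta\|\le\zeta}\log\big(1+e^{-yf(x+\Delta)}\big).
$$

The case $\zeta=0$ is the standard test loss. Let $\mathcal L^\zeta_{\min}$ be the average over the two minority groups. Let $\mathrm{Err}^\zeta_{\min}$ be the probability that some allowed perturbation of a minority example makes $yf\le0$. Then $\mathcal L^\zeta_{\min}\ge(\log2)\,\mathrm{Err}^\zeta_{\min}$.

**Condition 3.1.** We have $\mu\le1$, $d\ge d_0$, and $(1+\zeta)\log(nd)\le\rho\le\sqrt d$.

Here $d_0$ is an absolute constant, except in Theorem 3.5. No classifier is robust at radius $\rho$, so the condition allows radii within a logarithm of the largest possible.

**Definition 3.2.** The *data budget* is $\chi=n\mu/d$. The *difficulty* is $\kappa=(1+\zeta)\sqrt d/\rho\ge1$.

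### 3.2 Test loss lower bounds

We begin with the loss used by Xu and Chen.

**Theorem 3.3.** *Assume Condition 3.1. Consider a $\mu$-calibrated run on $\ell_{\rm soft}$, and put $\lambda=\log(ndT(1+1/C))$. Suppose that:*

1. *the step sizes are nonincreasing and $\eta_0C\rho\le1$;*
2. *$\rho\ge80m(1+\zeta)\lambda$;*
3. *either $m\ge17+4\log(2+\log_2T)$, or $m\ge17$ and $\sigma_0\ge\nu$.*

*If $k\mu\le\kappa/8$, then $\mathcal L^\zeta_{\min}\ge1/8$ with probability at least $0.4$.*

The first hypothesis is weaker than the learning-rate condition of Xu and Chen. The size $n$ enters only through a logarithm.

The next bound has no hypotheses on the loss, the width or the hyperparameters.

**Theorem 3.4.** *Assume Condition 3.1, and consider any $\mu$-calibrated run on any loss. Let $D=1+\chi$ if the step size is constant, and $D=e^{5\chi^2}$ otherwise. If*

$$
k\mu\le\tfrac1{28}\max\{1,\kappa/D\},
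$$

*then, with probability at least $0.4$, $\mathrm{Err}^\zeta_{\min}\ge1/5$ and hence $\mathcal L^\zeta_{\min}\ge1/8$.*

### 3.3 Test loss upper bound

**Theorem 3.5.** *Fix $\delta\in(0,1)$ and $m\ge7\log(40/\delta)$. There are $K_*,c_*,d_0>0$, depending only on $m$ and $\delta$, with the following property. Assume Condition 3.1 and one of*

$$
\text{(a)}\ \ k\mu\ge K_*\max\Big\{1,\frac{\kappa}{1+\chi}\Big\},\qquad\quad\text{(b)}\ \ k\mu\ge K_*\max\{1,\kappa e^{-c_*\chi^2}\}.
$$

*Then there is a $\mu$-calibrated run on $\ell_{\rm sig}$ such that, with probability at least $1-\delta$, all four groups have $\mathcal L^\zeta_{y,j}\le\delta$. In case (a) the step size is constant. In case (b) it is constant for half of the run and then decays geometrically. The hyperparameters do not depend on the feature directions.*

Appendix A sketches the arguments, and Appendix B contains the proofs.

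## 4 Understanding the impact of majority data

Say that the minority is *learned* if $\mathcal L^\zeta_{\min}\le0.1$ with probability at least $0.9$. For each fixed $m\ge42$, the three theorems give the table in Section 1.

**Disparate impact.** For a constant step size and $1\le\chi\le\kappa$, the threshold is

$$
nk\mu^2\asymp(1+\zeta)\,d^{3/2}/\rho .
$$

In this range, doubling the dataset halves the required minority size. As $\kappa\to\infty$, the floor $k\asymp1/\mu$ is reached at $n\mu\asymp d\kappa$ with a constant step, and at $n\mu\asymp d\sqrt{\log\kappa}$ with a schedule. While $n\mu=O(d)$, every loss and schedule needs $k\mu=\Omega(\kappa)$.

**Adversarial robustness.** Take $\mu=1$, $\rho=d^{1/4}$ and $\zeta=\rho/\log^2d$. The sigmoid loss learns robustly with $n=O(d\sqrt{\log d})$ and $k=O(1)$. Softmax, under hypotheses 1 and 3 of Theorem 3.3, needs $k=\Omega(\sqrt d/\log^2d)$ whenever $n$, $T$ and $1/C$ are polynomial in $d$. The sigmoid run's own hyperparameters satisfy those hypotheses, so the loss alone causes this separation.

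**Scope.** The constants in Theorem 3.5 are large and grow at least exponentially with $m$. The theorem uses the exact orthogonality of backgrounds and features in the model of Xu and Chen. The lower bounds concern full-batch DP-SGD calibrated by composition. They do not concern all private learners, since a private histogram could exploit the exact repetition of features.

## 5 Conclusions and future works

The harm DP-SGD does to a small group depends on whether the other examples keep producing gradients once they are classified correctly. With softmax they stop, and the minority must outweigh the accumulated noise by itself. With per-class sigmoids they remove that noise at the optimal rate. The constant in the exponent, the optimal dependence on growing width, and backgrounds that overlap the features remain open.

## A Overview of Challenges and Proof Sketch

**Challenge 1: Gradients can cancel earlier noise.** The final weights are not a signal plus independent noise. However, the average clipped gradient has a background component of size only $O(C\sqrt{1/d+1/n})$. Lemma B.2 bounds how much noise any adapted drift of that size can remove.

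**Challenge 2: The gradients must persist.** Softmax gradients die once the majority has a logarithmic margin, and by then they have barely moved the background weights. Since $F_{-y}\ge0$, the derivative of $\ell_{\rm sig}$ in $F_{-y}$ is always at least $1/2$. Each class therefore keeps shrinking the background weights of the other class's neurons.

**Challenge 3: Clipping dilutes the feature.** A typical example spends most of its clipping budget on its background. The exception is an example whose background activates no neuron. The matching upper and lower bounds on the background weights keep the neurons in general position, so this happens with constant probability on fresh data. Privacy transfers that fact to the training data.

## B Proof

### B.1 Preliminaries

Throughout, $o(1)$ tends to zero as $d\to\infty$. Condition 3.1 gives $\log n\le\sqrt d$, so we may take union bounds over $\mathrm{poly}(n)$ events of probability $e^{-\Omega(d)}$.

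Put $h_t=\eta_tC$, $s_t=\eta_t\sigma_n$ and $\bar s=T^{-1/2}\sum_ts_t\le\nu$. Calibration gives

$$
\sum_th_t\le n\mu\bar s/2. \tag{1}
$$

A neuron $w$ of class $y$ evolves by

$$
w^{t+1}=w^t+\frac{h_t}n\sum_i\beta^t_{y,i}\Big[\mathbf 1_{\langle w^t,u_i\rangle\ge0}\,u_i+\mathbf 1_{\langle w^t,\xi_i\rangle\ge0}\,\xi_i\Big]+s_tZ^t,\qquad
\beta_{y,i}=\frac{-\partial\ell_i/\partial F_y}{m\max\{C,\|\nabla\ell_i\|\}}.
$$

Because gradients are clipped,

$$
|\beta_{y,i}|\,\|z\|\le1\quad\text{whenever a class-}y\text{ neuron is active on }z\in\{u_i,\xi_i\}. \tag{2}
$$

We split each weight into its *Gaussian part*, which is the initialization plus the injected noise, and its *gradient part*. For a feature $u$, write $\langle w^t,u\rangle=N^t+M^t$ accordingly. Only examples with $u_i=u$ change $M^t$.

For both $\ell_{\rm soft}$ and $\ell_{\rm sig}$, the sign of $\beta_{y,i}$ is $yy_i$. For these losses, $M^t$ is therefore nondecreasing if $w$ and $u$ have the same class, and nonincreasing otherwise.

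Let $p^t$ be the projection of $w^t$ on $\mathcal B$. Let $P^t$ be the $2m\times d$ matrix of these projections, and $\Xi$ the matrix of training backgrounds. By standard Gaussian bounds, the event

$$
\mathcal G:\qquad d/2\le\|\xi_i\|^2\le2d\ \text{ for all }i,\qquad\|\Xi\|_{\rm op}\le\sqrt n+2\sqrt d
$$

has probability $1-o(1)$.

**Lemma B.1 (Resampling).** *Let $\mathbf W$ be the trajectory. Let $\mathbf W'$ be the trajectory trained with $\xi_i$ replaced by an independent copy. An event of probability $q$ for $(\mathbf W',\Xi)$ has probability at most $\Phi(\Phi^{-1}(q)+\mu)\le q+\mu/2$ for $(\mathbf W,\Xi)$.*

*Proof.* Condition on both datasets and apply privacy. Then average, using the concavity of $q\mapsto\Phi(\Phi^{-1}(q)+\mu)$. ∎

**Lemma B.2 (Retained noise).** *Let $v^{t+1}=v^t+g^t+s_tZ^t$ in $\mathbb R^d$, where $Z^t$ is a standard Gaussian independent of the past, including $v^t$ and $g^t$. Suppose $\|g^t\|^2\le\omega s_t^2d/2$. Define $V_0=0$ and $V_{t+1}=V_t/(1+\omega)+s_t^2$. Then for $t\ge1$,*

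$$
\mathbb P\big(\|v^t\|^2\le dV_t/8\big)\le e^{-d/7}.
$$

*Moreover, $V_t\ge e^{-\omega t}\sum_{j<t}s_j^2$. If $s_j=s$ for all $j<t$, then $V_t\ge s^2t/(1+\omega t)$.*

*Proof.* We show by induction that $\mathbb Ee^{-\theta\|v^t\|^2}\le(1+2\theta V_t)^{-d/4}$ for all $\theta>0$. This is trivial at $t=0$. Put $z=2\theta s_t^2$ and $\theta'=\theta/((1+z)(1+\omega))$. We use

$$
\|v+g\|^2\ge\frac{\|v\|^2}{1+\omega}-\frac{\|g\|^2}{\omega},\qquad \frac z{1+z}\le\log(1+z).
$$

Integrating over $Z^t$ gives

$$
\mathbb E_te^{-\theta\|v^{t+1}\|^2}=(1+z)^{-d/2}e^{-\frac{\theta}{1+z}\|v^t+g^t\|^2}\le(1+z)^{-d/4}e^{-\theta'\|v^t\|^2}.
$$

The identity $(1+z)(1+2\theta'V_t)=1+2\theta V_{t+1}$ completes the induction. Markov's inequality with $\theta=3/(2V_t)$ bounds the probability by $e^{3d/16}4^{-d/4}\le e^{-d/7}$.

The bounds on $V_t$ follow from $(1+\omega)^{-j}\ge e^{-\omega j}$ and $\int_0^te^{-\omega x}dx\ge t/(1+\omega t)$. ∎

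**Lemma B.3 (Drift).** *Condition on a dataset in $\mathcal G$. For every loss and every fixed unit $\alpha\in\mathbb R^{2m}$, the process $v^t=(P^t)^\top\alpha$ satisfies Lemma B.2 with $\omega T\le5(\chi^2+\chi)$.*

*Proof.* The map $W\mapsto P^\top\alpha$ is a linear contraction. It sends the $i$th clipped gradient to a vector $c_i\xi_i$, so $c_i^2\le2C^2/d$. Since $\|\Xi\|_{\rm op}^2\le5(n+d)$,

$$
\|g^t\|^2\le10\eta_t^2C^2\,\frac{n+d}{nd}.
$$

We may thus take $\omega=20C^2(n+d)/(\sigma_n^2nd^2)$. Calibration gives $\omega T\le5(\chi^2+\mu\chi)$. ∎

At time $T$, define

$$
H=H_+-H_-,\qquad\Gamma=H(u_{+,\min})-H(u_{-,\min}),\qquad v=(2m)^{-1/2}\sum_{y,r}y\,p^T_{y,r}.
$$

**Lemma B.4 (Minority gap).** *For every loss:*

1. *With probability at least $1/2$, $\Gamma\le\sqrt{2/m}\,\rho k\mu\bar s$.*
2. *If $v\ne0$ and $\Gamma\le\frac14(1+\zeta)\sqrt{2/m}\,\|v\|$, then $\mathrm{Err}^\zeta_{\min}\ge1/5$.*

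*Proof.* (1) The gap computed from the Gaussian part alone has a symmetric law, so it is nonpositive with probability at least $1/2$. For a minority feature $u$, the value $H(u)$ is a $\rho\sqrt{2/m}$-Lipschitz function of $(\langle w_{y,r},\hat u\rangle)_{y,r}$. Gradients move this vector by at most $\frac kn\sum_th_t\le k\mu\bar s/2$. Add the bounds for the two features.

(2) Put $\xi'=\xi-\zeta\hat v$. Since $\sigma(z)-\sigma(-z)=z$,

$$
f(u_{+,\min},\xi')-f(u_{-,\min},-\xi')=\Gamma+\sqrt{2/m}\,\|v\|\,(\langle\hat v,\xi\rangle-\zeta).
$$

This is nonpositive when $\langle\hat v,\xi\rangle\le-1/4$. In that case at least one of the two perturbed inputs is an error. As $\xi$ and $-\xi$ have the same law, $\mathrm{Err}^\zeta_{\min}\ge\Phi(-1/4)/2\ge1/5$. ∎

### B.2 Proof of Theorem 3.3

Put $U=\sqrt{d(\sigma_0^2+\nu^2)}$. By Lemma B.4 and $k\mu\le\kappa/8$, with probability at least $1/2$,

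$$
\Gamma\le\sqrt{2/m}\,(1+\zeta)U/8. \tag{3}
$$

Suppose first that $(1+\zeta)U\le1$. Pair the two minority features with the same background. On (3), convexity gives $\mathcal L^\zeta_{\min}\ge\log(1+e^{-\Gamma/2})\ge1/8$.

From now on let $(1+\zeta)U>1$. By (3) and Lemma B.4, it suffices to prove that $\|v\|\ge U/2$ with probability $0.98-o(1)$.

**Good events.** Let $J=20\sqrt{m\lambda}$. Note that $m,\lambda\le\sqrt d$. We use four events.

- **(E1)** At every time, each majority feature has a neuron of its own class with $N^t\ge0$.
- **(E2)** All $|N^t|\le\lambda U$. The Gaussian part of every $p^t$ has norm at most $2U$, and that of $v$ has norm at least $3U/4$.
- **(E3)** $\langle p^t,\xi_i\rangle\le\lambda\|p^t\|$ for all neurons, times and examples.
- **(E4)** $\|\sum_i\alpha_i\xi_i\|\le J\|\alpha\|_1+(d/J)\|\alpha\|_\infty$ for all $\alpha\in\mathbb R^n$.

For (E1), the processes $N^t$ are independent Brownian motions observed at deterministic times. Split $\{0,\dots,T\}$ into $\{0\}$ and dyadic blocks, at most $2+\log_2T$ in all. The variance at most doubles within a block, because the steps are nonincreasing. If $\sigma_0\ge\nu$, a single block suffices.

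By the arcsine law, a Brownian motion is positive throughout $[x,2x]$ with probability $1/4$. So (E1) fails with probability at most $2(3/4)^m$ times the number of blocks, which is at most $0.02$.

Gaussian tail bounds give (E2) with probability $1-o(1)$. By Lemma B.1, each inequality in (E3) fails with probability at most $\Phi(1-\lambda)$. So (E3) also has probability $1-o(1)$.

For (E4), a signed sum of $j$ backgrounds has norm above $\sqrt{jd}+jJ/2$ with probability at most $e^{-J^2j/8}$. There are at most $(2n)^j$ such sums, so with probability $1-o(1)$ none exceeds its bound. Then every unit vector $e$ satisfies

$$
\sum_i(|\langle e,\xi_i\rangle|-J)_+\le\max_{j\ge0}\big(\sqrt{jd}-jJ/2\big)\le d/J,
$$

which implies (E4).

**Induction.** On these events and $\mathcal G$, we show that the gradient part of every $p^t$ has norm at most $U/(6\sqrt m)$. This holds at time $0$. Suppose it holds up to time $t$, so that $\|p^s\|\le3U$ for $s\le t$.

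For softmax, $\psi_i:=|\beta_{+,i}|=|\beta_{-,i}|\le e^{-y_if(x_i)}/(mC)$. Fix a majority feature $u$ with label $y$, and put

$$
A^s=\sum_{j<s}\frac{h_j}n\sum_{i:u_i=u}\psi_i^j .
$$

By (E1), some class-$y$ neuron is active on $u$ at every step. Hence the values $M^s$ of the class-$y$ neurons sum to at least $\rho^2A^s$. Also, (2) gives $A^{s+1}-A^s\le h_s/\rho\le\rho^{-2}$.

For $s\le t$ and $u_i=u$, (E2) and (E3) give

$$
H_y(u)\ge\rho^2A^s/m-\lambda U,\qquad H_{-y}(u)\le\lambda U,\qquad H_{-y}(\xi_i)\le3\lambda U .
$$

So once $\rho^2A^s\ge m\lambda(5U+1)$, we have $y_if(x_i)\ge\lambda$ and $\psi_i\le1/(nd)$. By (1), the increments of $A$ from then on total at most $\nu/d\le U/\rho^2$. Therefore

$$
\rho^2A^{t+1}\le m\lambda(5U+1)+1+U\le8m\lambda(1+\zeta)U .
$$

The majority's contribution to $p^{t+1}$ is thus $\sum_i\alpha_i\xi_i$ with $\|\alpha\|_1\le16m\lambda(1+\zeta)U/\rho^2$. By (1) and (2), $\|\alpha\|_\infty\le U/d$. By (E4) and hypothesis 2, this contribution has norm at most $U/(10\sqrt m)$.

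The minority contributes at most $\frac{2k}n\sum_jh_j\le k\mu\nu\le U/(640m)$. The two bounds sum to less than $U/(6\sqrt m)$, which completes the induction.

Finally, $\|v\|\ge3U/4-\sqrt{2m}\,U/(6\sqrt m)\ge U/2$. ∎

### B.3 Proof of Theorem 3.4

Suppose first that $k\mu\le\kappa/(28D)$. Lemma B.3 gives

$$
1+\omega T\le5(1+\chi)^2,\qquad e^{\omega T}\le e^{10\chi^2+5/4}\le5e^{10\chi^2}.
$$

For either definition of $D$, Lemma B.2 therefore gives $V_T\ge\bar s^2/(5D^2)$. So $\|v\|\ge\bar s\sqrt d/(7D)$ with probability $1-o(1)$. On this event $\rho k\mu\bar s\le\frac14(1+\zeta)\|v\|$. Lemma B.4 then gives $\mathrm{Err}^\zeta_{\min}\ge1/5$ with probability $1/2-o(1)$.

Suppose instead that $k\mu\le1/28$. Let $\Pi$ be the reflection that exchanges the two minority features. Training on the reflected inputs, with the same labels, produces the law of $\Pi W^T$. The two datasets differ in $2k$ examples, so the laws of $W^T$ and $\Pi W^T$ are within total variation distance $k\mu$.

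Every $W$ satisfies $\mathrm{Err}^0_{\min}(W)+\mathrm{Err}^0_{\min}(\Pi W)\ge1$. Hence $\mathrm{Err}^\zeta_{\min}\ge1/2$ with probability at least $(1-k\mu)/2\ge0.4$. ∎

### B.4 Proof of Theorem 3.5

Below, $K$ denotes constants that depend only on $m$ and $\delta$ and may change from line to line. They do not depend on $K_*$, or on the constants $\mu_0$ and $L$ chosen in Steps 3 and 4.

**Hyperparameters.** Let $T$ be the largest multiple of $8$ with $2\sqrt T/n\le\mu_0\mu$. For large $K_*$ we have $2\sqrt T/n\ge\mu_0\mu/2$. Replacing $\mu$ by this smaller value changes only $K_*$ and $c_*$. We may therefore assume

$$
\mu=2\sqrt T/n\le\mu_0,\qquad\text{so that}\qquad\sqrt T=\chi d/2\le n .
$$

Put $a=1/(80\sqrt{md})$ and $K_1=\sqrt{80m/\delta}$. Let $\tau=0$ in case (a) and $\tau=a^2/(100d)$ in case (b). Define

$$
D=(1+\chi)e^{\tau T/2},\qquad S=\rho^{-1}\min\{1,D/\kappa\},\qquad h=S/\sqrt T .
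$$

We run DP-SGD with

$$
C=\sigma_n=1/m,\qquad\sigma_0=K_1S,\qquad\eta_t=mh(1-\tau)^{(t-T/2)_+}.
$$

This run is $\mu$-calibrated, and $s_t=h_t\le h$. In case (b), $\tau T/2$ is a constant multiple of $\chi^2/m$. For a suitable $c_*$, both cases thus give

$$
S\rho\le1,\qquad\frac1{1+\zeta}\le S\sqrt d\le\frac D{1+\zeta},\qquad S\rho k\mu\ge K_* . \tag{4}
$$

#### Step 1: Feature coordinates

There are $8m$ pairs of a neuron and a feature. By the inequalities of Chebyshev and Kolmogorov, with probability at least $1-\delta/5$ all pairs satisfy

$$
|N^0|\le K_1^2S\rho,\qquad\max_t|N^t-N^0|\le K_1S\rho .
$$

In particular $|N^t|\le K_2:=2K_1^2$.

With probability at least $1-4\Phi(1)^m\ge1-\delta/10$, each feature $u$ has a neuron of its own class with $N^0\ge K_1S\rho$. We work on these two events and on $\mathcal G$.

That neuron has $N^t\ge0$ at all times, so it is always active on $u$. Write $M_u^t$ for its gradient part. If $u$ has label $y$, then

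$$
M_u^{t+1}-M_u^t=\frac{h_t\rho^2}n\sum_{i:u_i=u}\beta^t_{y,i}\in[0,1], \tag{5}
$$

where the upper bound follows from (2) and $h\rho\le1$. Every other class-$y$ neuron receives either the same increment or none. Hence

$$
M_u^t/m\le H_y(u)\le K_2+M_u^t,\qquad H_{-y}(u)\le K_2. \tag{6}
$$

Since $mC=1$, we have $\beta_{y,i}\le e^{-H_y(u)}$ when $u_i=u$. So once $M_u^t\ge m\log(nd)$, the remaining increments total at most $Th\rho^2/(nd)\le1$. A neuron of class $-y$ is pushed down only while it is active on $u$, and by at most $1$ per step, so it has $M^t\ge-K_2-1$. Thus all neurons and features satisfy

$$
|\langle w^t,u\rangle|\le K\log(nd). \tag{7}
$$

Finally, $H_y(u)<\log d$ forces $M_u^t<m\log d$. Summing (5) over such times gives

$$
\sum_{t:\,H_y(u)<\log d}\ \frac{h_t}n\sum_{i:u_i=u}\beta^t_{y,i}\le\frac{m\log d+1}{\rho^2}. \tag{8}
$$

#### Step 2: Background coordinates

We prove two claims, outside a further event of probability $o(1)$.

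- **(B1)** Every neuron has $\|p^T\|\le K/(1+\zeta)$.
- **(B2)** At no fewer than $T/8$ times $t\in(T/4,T/2]$, every neuron has $\|p^t\|\le KS\sqrt d/(1+\chi)$.

Let $\chi_0\ge1000$ be a constant chosen below, and suppose first that $\chi>\chi_0$. Then $n\ge1000d$.

*Inward drift.* With probability $1-o(1)$, both classes $y'$ satisfy

$$
\inf_{e\in\mathcal B,\ \|e\|=1}\ \frac2n\sum_{i:y_i=y'}\sigma(\langle e,\xi_i\rangle)\ge\frac14 .
$$

Indeed, the mean for fixed $e$ is $1/\sqrt{2\pi}>0.39$. Symmetrization and contraction bound the expected largest shortfall by $2\sqrt{2d/n}<0.09$. The largest shortfall is $\sqrt{2/n}$-Lipschitz in $\Xi$, so Gaussian concentration gives the claim.

Fix a neuron of class $y$ and write $p^{t+1}=p^t+h_t(G^t+Z^t)$. Then $\|G^t\|\le1$, and

$$
\langle\hat p^t,G^t\rangle=\frac1n\sum_i\beta^t_{y,i}\,\sigma(\langle\hat p^t,\xi_i\rangle).
$$

If $y_i=-y$, then $\partial\ell_i/\partial F_y\ge1/2$ and $m\max\{C,\|\nabla\ell_i\|\}\le\sqrt{6md}$. So $\beta_{y,i}\le-1/(5\sqrt{md})$, and these examples contribute at most $-2a$.

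If $y_i=y$, use $\sigma(z)\le J+\sigma(z)^2/J$ with $J=2100\sqrt m$. By (2) and $\|\Xi\|^2_{\rm op}\le9n$, the quadratic terms contribute at most $9\sqrt{2/d}/J\le a/2$.

Among the terms $J\beta_{y,i}/n$, those with $H_y(u_i)\ge\log d$ contribute at most $J/d\le a/2$. Call the sum of the others $b_t\ge0$. By (8) and Condition 3.1,

$$
\langle\hat p^t,G^t\rangle\le-a+b_t,\qquad\sum_th_tb_t\le\bar b:=\frac{2J(m\log d+1)}{\rho^2}\le\frac K{1+\zeta}. \tag{9}
$$

*Tracking the step size.* Put $R_t=8dh_t/a$. The variables $z_t=\langle\hat p^t,Z^t\rangle$ are independent standard normals. With probability $1-o(1)$, we have $\|G^t+Z^t\|\le2\sqrt d$ for all $t$, and

$$
\sum_{j=s}^{t-1}h_jz_j\le R_s+\frac a4\sum_{j=s}^{t-1}h_j\qquad\text{for all }s\le t. \tag{10}
$$

To see (10), use $(x+x')^2\ge4xx'$ and $h_j\le h_s$ in the Gaussian tail bound. Each pair $(s,t)$ then fails with probability at most $e^{-aR_s/(2h_s)}=e^{-4d}$.

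Whenever $\|p^j\|\ge R_j$, (9) and the inequality $\|p+q\|\le\|p\|+\langle\hat p,q\rangle+\|q\|^2/(2\|p\|)$ give

$$
\|p^{j+1}\|\le\|p^j\|+h_j(-3a/4+b_j+z_j). \tag{11}
$$

Define $Q_0=\|p^0\|$ and $Q_{t+1}=(Q_t+h_t(b_t-a/4))_+$. We claim that

$$
\|p^t\|\le3R_t+Q_t\qquad\text{for all }t\le T. \tag{12}
$$

Let $s\le t$ be the smallest index such that $\|p^j\|\ge R_j$ for all $s\le j<t$. By (10) and (11),

$$
\|p^t\|\le\|p^s\|+R_s-\frac a4\sum_{j=s}^{t-1}h_j+\sum_{j=s}^{t-1}h_j(b_j-a/4).
$$

If $s\ge1$, then $\|p^s\|\le R_{s-1}+2\sqrt d\,h_{s-1}\le2R_s$, and the last sum is at most $Q_t$. If $s=0$, then $\|p^0\|$ plus the last sum is at most $Q_t$. In both cases,

$$
\|p^t\|\le3R_s-\frac a4\sum_{j=s}^{t-1}h_j+Q_t .
$$

Our choice of $\tau$ ensures $3(R_j-R_{j+1})\le ah_j/4$, and (12) follows.

*Counting times.* With probability $1-o(1)$ we have $Q_0\le2K_1S\sqrt d$. By (4) and (9), $\bar b\le KS\sqrt d$. Each $t\in[1,T/2]$ with $Q_t>0$ is reached by a step that subtracts the full amount $ah/4$. So the number of such $t$ is at most

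$$
\frac{4(Q_0+\bar b)}{ah}\le Kd\sqrt T=\frac{2KT}{\chi}.
$$

This $K$ does not depend on $\chi_0$. Choose $\chi_0$ so that the count is at most $T/(16m)$. Then $Q_t=0$ for all $2m$ neurons simultaneously at no fewer than $T/8$ times in $(T/4,T/2]$. Since $R_0=1280\sqrt m\,S\sqrt d/\chi$, (12) proves (B2).

After $Q_t$ has vanished once, it stays at most $\bar b$. Also $R_T\le R_0e^{-\tau T/2}\le KS\sqrt d/D$. With (4), (9) and (12), this proves (B1).

*The case $\chi\le\chi_0$.* With probability $1-o(1)$, the Gaussian part of every $p^t$ has norm at most $2(K_1+1)S\sqrt d$. By Lemma B.3, its gradient part has norm at most $hT\sqrt{\omega d/2}\le2(1+\chi_0)S\sqrt d$. Here $D\le K$, so (B1) and (B2) follow from (4).

#### Step 3: Silent backgrounds

Call $\xi$ *silent* at time $t$ if every coordinate of $P^t\xi$ is negative.

For $t\in(T/4,T/2]$, Lemmas B.2 and B.3 give $V_t\ge S^2/(20(1+\chi)^2)$. So each fixed unit $\alpha\in\mathbb R^{2m}$ satisfies

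$$
\|(P^t)^\top\alpha\|\ge\frac{S\sqrt d}{13(1+\chi)}
$$

except with probability $e^{-d/7}$. Take a union bound over $t$ and over an $\varepsilon$-net of the unit sphere, for a sufficiently small constant $\varepsilon=\varepsilon(m,\delta)$.

At the times in (B2), $\|P^t\|_{\rm op}\le KS\sqrt d/(1+\chi)$. So the lower bound, halved, extends from the net to the whole sphere. At these times $P^t$ has rank $2m$ and condition number at most a constant $K_3$.

For a fresh $\xi$, the density of $P^t\xi$ is then at least $K_3^{-2m}$ times that of the centered isotropic Gaussian whose standard deviation is the least singular value of $P^t$. So $\xi$ is silent with probability at least $(2K_3)^{-2m}=:16\theta$.

Let

$$
X_i=\frac1T\,\#\{t\in(T/4,T/2]:\ \xi_i\text{ is silent at time }t\}.
$$

Let $\bar X$ be the mean of the same quantity for a fresh background, given the trajectory. On our events, $\bar X\ge2\theta$.

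For $i\ne j$, the product $(X_i-\bar X)(X_j-\bar X)$ is a function of $(\mathbf W,\Xi)$ with values in $[-1,1]$. It has mean zero when $\mathbf W$ is replaced by the trajectory $\mathbf W'$ of Lemma B.1, because $\xi_i$ is then independent of $(\mathbf W',\xi_j)$. Its true, unconditional mean is therefore at most $\mu$. For any fixed set $I$ of $k$ examples,

$$
\mathbb E\Big(\frac1k\sum_{i\in I}X_i-\bar X\Big)^2\le\frac1k+\mu\le2\mu_0 .
$$

Choose $\mu_0=\delta\theta^2/80$, and fix $k$ examples in each group. By Chebyshev's inequality, outside an event of probability $\delta/10$, every group has at least $\theta kT$ silent pairs $(i,t)$ with $t\in(T/4,T/2]$.

#### Step 4: Test loss bound

Let $L$ be a constant, and let $u$ be a feature with label $y$. Suppose that $M_u^T<mL$. At a silent pair with $u_i=u$, (6) gives $F_y(x_i)=H_y(u)\le K_2+mL$. The gradient has no background component, so $m\max\{C,\|\nabla\ell_i\|\}\le\sqrt{2m}\,\rho$.

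Sum (5) over the silent pairs and use $Th/n=S\mu/2$. This gives

$$
M_u^T\ge\frac{\theta\,S\rho k\mu}{2\sqrt{2m}\,(1+e^{K_2+mL})}.
$$

By (4), this exceeds $mL$ when $K_*$ is large enough in terms of $L$, a contradiction. So at time $T$, (6) gives $H_y(u)-H_{-y}(u)\ge L-K_2$ for all four features.

By (B1), (7) and Condition 3.1, every neuron has $\|w^T\|\le K_4/(1+\zeta)$, with $K_4$ independent of $L$. A perturbation of norm $\zeta$ therefore changes $f$ by at most $3K_4$. For a test example with label $y$ and background $\xi$,

$$
yf(x+\Delta)\ge L-K_2-3K_4-H_{-y}(\xi).
$$

Jensen's inequality over the neurons gives $\mathbb Ee^{H_{-y}(\xi)}\le2e^{K_4^2/2}$. Hence

$$
\mathcal L^\zeta_{y,j}\le2\exp\big(K_2+3K_4+K_4^2/2-L\big).
$$

Choose $L$ to make this at most $\delta$, and then choose $K_*$. The total failure probability is at most $\delta/5+\delta/10+\delta/10+o(1)\le\delta$. ∎
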